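\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\COR}{\mathrm{COR}}
\title{Endogenous Product Design with Heterogeneous Consumers:\\ Market Segmentation under Linear Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies product design under characteristics-based linear demand with finitely many consumer types, uniform prices and non-negative purchases. Firms share a quadratic design cost. A free-entry equilibrium always exists. It gives consumers the attributes chosen by a planner with doubled design costs if and only if two convex programmes have the same value, and the attributes consumed are then unique. Under this condition and a non-degeneracy assumption, the design-then-price game has an exact subgame-perfect equilibrium with pure designs for every sufficiently large number of firms, whichever price equilibria follow deviations. The condition holds in sufficiently large markets when the types' ideal bundles are linearly independent and their similarity matrix is the Green function of a connected network, such as a line or a circle. The product range is then governed by a square root of that matrix, and for almost all nearby tastes $J$ types support at least $J(J+1)/2$ distinct designs.
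\end{abstract}

\noindent\textbf{JEL}: D21, D43, D85, L13, L15.

\noindent\textbf{Keywords}: linear demand, product design, consumer heterogeneity, corner solutions, segmentation, niche products, networks.

\section{Introduction}

Suppose that the customers of a product category disagree. Some care most about battery life, others about the camera or the screen. Each firm designs one good and then posts one price, and each consumer ignores the goods that are not worth that price. A firm may court everybody, a single group, or any coalition of groups. Which goods will be offered, who will buy them, and are they the right ones?

Rodrigues (2026a) makes product design tractable for many firms and characteristics by letting characteristics determine both the intercept and the slope of linear demand. With a representative consumer, he finds no horizontal differentiation among identical firms. He closes by naming consumer heterogeneity, and segmentation through corner solutions, as the next problem, and expects closed forms to be lost there. The difficulty is that corners put kinks in demand. Profit is no longer concave in price, nothing guarantees a unique or pure price equilibrium, and one firm's design may lead its rivals to abandon whole groups of customers.

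In this paper I take up that problem. There are $J$ consumer types, with arbitrary masses, tastes and attribute salience. Firms share a quadratic design cost. Corner solutions are respected on and off the equilibrium path. There are three sets of results.

The first concerns free entry by small firms. An equilibrium exists for all tastes, and each good is designed along the average unmet need of its buyers. Two convex programmes bound the outcome. I call an economy \textit{segmentable} if they have the same value. This is necessary and sufficient for the market to give every consumer the attributes that a planner would choose if design cost twice as much. All equilibria then deliver the same attributes.

The second identifies segmentable economies and solves them. Suppose that the types' ideal attribute bundles are linearly independent, which requires at least $J$ attributes. Suppose also that each ideal bundle is best predicted by a possibly shrunken average of its neighbours in some connected network. Then every sufficiently large market is segmentable, and the matrix recording which types buy the same goods is, to leading order, a square root of the matrix of taste similarities. For almost all nearby tastes, at least $J(J+1)/2$ different designs are sold. A second family, built from independent consumer traits, yields one mass-market design and niche designs that each add a single attribute to it.

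The third, Theorem 1, is the main result. In a segmentable economy satisfying a non-degeneracy condition, the two-stage game has an exact subgame-perfect equilibrium with pure designs for every sufficiently large number $N$ of firms. Identical firms split into groups that serve different segments, and consumers' attribute bundles are within $O(1/N)$ of the free-entry ones. The equilibrium needs no threats: no deviation pays under \textit{any} price equilibrium that might follow it.

The key step is that in a segmentable economy each good is worth the same at the margin to all its buyers, and at most zero to everyone else. This yields one inequality that controls every price equilibrium, pure or mixed, after every deviation.

Outside segmentable economies I obtain bounds and necessary conditions, but neither uniqueness nor existence for finitely many firms. I also do not classify all equilibria of the finite game.

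Section 2 discusses earlier work and Section 3 presents the model. Section 4 treats free entry, and Section 5 computes the product range. Section 6 proves the main theorem. Section 7 gives an example and Section 8 concludes.

\section{Literature Review}

This paper belongs to the recent work on design under hedonic linear demand. Pellegrino (2025) introduces the demand system with given characteristics. Voelkening (2026) and Miyashita (2026) let quantity-setting firms choose them. In Miyashita's model, differentiation is driven by the standalone value of each firm's brand. Rodrigues (2026a), whose model I use, lets price-setting firms choose both the orientation and the intensity of their designs. He identifies a symmetric stationary point and supports it by simulation. All of these papers have a representative consumer. Rodrigues (2026b) discusses the piecewise linear demand produced by consumer-level corners.

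The choice between mass and niche designs is studied by von Ungern-Sternberg (1988), Johnson and Myatt (2006), and Bar-Isaac, Caruana, and Cu\~nat (2023). There, breadth of appeal is a scalar. Here a firm can target any set of types. Jagadeesan, Garg, and Steinhardt (2023) allow many dimensions and arbitrary finite user populations, and characterise by duality when producers specialise. Their model has no prices.

Existence in location-then-price games has been a known difficulty since d'Aspremont, Gabszewicz, and Thisse (1979). Results are available for many firms on a circle (Economides, 1989; Vogel, 2008) and for two firms in several dimensions (Ansari, Economides, and Steckel, 1998; Irmen and Thisse, 1998). Like Vogel, I compare the true game with an auxiliary one in which demand is linear. The inequality that links the two games here is, to my knowledge, new.

Whether markets select the right products is the question of Lancaster (1975), Spence (1976), Dixit and Stiglitz (1977), and Hart (1979). The idea that monopolistic competition maximises a distorted surplus is Spence's. Proposition 2 says exactly when the distortion in attribute bundles is a doubling of design costs, despite uniform prices and heterogeneous buyers.

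Lastly, I borrow three tools. The planner's problem becomes convex once the number of goods is free, as in Bach, Mairal, and Ponce (2008). Section 5 uses the correlation cone (Deza and Laurent, 1997) and the all-minors matrix-tree theorem (Chaiken, 1982).

\section{Theoretical Framework}

\subsection{Setup}

There are $J$ consumer types, with masses $f_j>0$ that sum to one. I write $\E$ for the average over types and omit the subscript $j$ inside it. A \textit{segment} is a non-empty set $A$ of types, with indicator $\one_A$ and mass $f_A$. The Euclidean norm is $|\cdot|$, and $u_+=\max\{u,0\}$.

Good $n$ has a design $s_n\in\R^K$ and a price $p_n\geq0$ common to all types. Let $S$ have rows $s_n'$. Type $j$ chooses a basket $q\geq0$ to maximise
\begin{equation}\label{util}
q'Sb_j-\tfrac12q'(I+S\Gamma_jS')q-q'p,
\end{equation}
for $b_j\in\R^K$ her attribute utilities and $\Gamma_j$ her positive definite salience matrix. This is the specification of Rodrigues (2026a), with unit price sensitivity and without the latent shock, which he also sets aside when solving for designs.

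A design costs $\frac12s'Cs$, for $C$ positive definite, and production is free. Replacing $s$, $b_j$ and $\Gamma_j$ by $(2C)^{1/2}s$, $(2C)^{-1/2}b_j$ and $(2C)^{-1/2}\Gamma_j(2C)^{-1/2}$ leaves \eqref{util} unchanged. We may therefore take the cost to be $\frac14|s|^2$.

In the \textit{$N$-firm game}, single-product firms simultaneously choose designs, observe them, and then simultaneously choose prices, possibly at random.

\subsection{Linear Demand with Corner Solutions}

Let $y_j=\sum_ns_nq_{nj}$ be the attribute bundle that type $j$ consumes. Her \textit{shadow values} $\lambda_j=b_j-\Gamma_jy_j$ measure the needs that the market leaves unmet.\footnote{The lemmas are proved in the Appendix.}

\begin{lemma}\label{demand}
Demand is $q_{nj}=(s_n'\lambda_j-p_n)_+$, where $\lambda_j$ is the unique solution of
\begin{equation}\label{shadow}
\Gamma_j^{-1}(b_j-\lambda_j)=\sum_ns_n(s_n'\lambda_j-p_n)_+.
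\end{equation}
There is a constant $\ell$, independent of the goods and their prices, such that: (a) $|\lambda_j|\leq\ell$; (b) a vector that satisfies \eqref{shadow} up to an error of norm $\epsilon$ is within $\ell\epsilon$ of $\lambda_j$; (c) changing $p_n$ moves $\lambda_j$ by at most $\ell^2|s_n|^2$.
\end{lemma}

For profiles $y=(y_j)$ and $\lambda=(\lambda_j)$, define
\[
\langle y,\lambda\rangle=\E[y'\lambda],\qquad\|\lambda\|^2=\E[\lambda'\Gamma^{-1}\lambda].
\]
Distances, and projections of $b$, refer to this norm. Lemma \ref{demand} gives $p_nq_{nj}=q_{nj}s_n'\lambda_j-q_{nj}^2$. Total revenue therefore satisfies
\begin{equation}\label{rev}
\sum_np_n\E q_n\leq\langle\Gamma^{-1}(b-\lambda),\lambda\rangle\leq\tfrac14\|b\|^2.
\end{equation}

At given shadow values, the good $(s,p)$ earns
\[
\Pi(s,p;\lambda)=p\,\E(s'\lambda-p)_+-\tfrac14|s|^2.
\]
Write $s_A=\E[\one_A\lambda]$, and call $A$ \textit{tight} at $\lambda$ if $|s_A|^2=f_A$. Two compact convex sets organise the analysis:
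\[
\cR=\{\lambda:|s_A|^2\leq f_A\text{ for all }A\},\qquad
\cK=\{\lambda:\E(s'\lambda)_+^2\leq|s|^2\text{ for all }s\}.
\]
The next lemma shows that $\cR$ is where entry at a uniform price is unprofitable. An entrant charging each type a separate price would collect $\frac14\E(s'\lambda)_+^2$, so $\cK$ is where even that entrant cannot profit. For $\lambda\in\cK$ and any quantities $q_j\geq0$, Cauchy--Schwarz gives
\begin{equation}\label{star}
\E[q\,s'\lambda]\leq|s|(\E q^2)^{1/2}\leq\E q^2+\tfrac14|s|^2.
\end{equation}
Taking $q=\one_A$ shows that $\cK\subseteq\cR$.

\begin{lemma}\label{even}
(a) $\Pi(s,p;\lambda)\leq0$ for all goods if and only if $\lambda\in\cR$.

(b) If $\lambda\in\cR$, the goods with $s\neq0$ and $\Pi=0$ are exactly those of the form $t(s_A,\frac12)$, for $t>0$ and $A$ tight. The buyers of such a good are exactly the types in $A$.

(c) If $\lambda\in\cK$ and $A$ is tight, then $s_A'\lambda_j=1$ for $j\in A$ and $s_A'\lambda_j\leq0$ for $j\notin A$. Moreover, $\E[\one_A(e'\lambda)^2]\leq|e|^2$ for all $e\in\R^K$.
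\end{lemma}

\subsection{The Planner's Benchmark}

Let $W(\tau)$ be the highest total surplus available to a planner who chooses any finite list of designs and all quantities, when design costs are multiplied by $\tau$. The first best is $W(1)$. Define
\[
\lambda^*=\text{the projection of }b\text{ on }\cK,\qquad y^*=\Gamma^{-1}(b-\lambda^*),\qquad H=1+\tfrac14\ln\frac1{\min_jf_j}.
\]

\begin{lemma}\label{planner}
(a) $W(\tau)=\frac12\mathrm{dist}(b,\sqrt{\tau/2}\,\cK)^2$. This value is attained, and for $\tau=2$ every optimal plan delivers the bundles $y^*$. (b) $\cR\subseteq\sqrt H\,\cK$.
\end{lemma}

\section{Product Design under Free Entry}

Splitting a good $(s,p)$ into $k$ copies of $(s,p)/\sqrt k$ leaves shadow values, total revenue and total cost unchanged. A single good can thus stand for many firms that are too small to affect $\lambda$. A \textit{free-entry equilibrium} is a finite list of goods with non-zero designs such that, at the shadow values it induces, every listed good has $\Pi=0$ and no good has $\Pi>0$. Section 6 relates this notion to the $N$-firm game.

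By Lemma \ref{even}, each equilibrium good has the form $t(s_A,\frac12)$, for $A$ its set of buyers. An equilibrium is thus described by $\lambda$ and by weights $\mu_A$, the sum of $t^2$ over the goods sold to $A$.

\subsection{Arbitrary Tastes}

Let $D_\cK\geq D_\cR$ be the distances from $b$ to $\cK$ and to $\cR$.

\begin{proposition}\label{general}
Every economy has a free-entry equilibrium. In each one,
\[
\|\lambda-\lambda^*\|^2\leq D_\cK^2-D_\cR^2,
\]
and total surplus is at least $W(2H)$.
\end{proposition}

\begin{proof}
Fix $\bar\mu>\|b\|^2/\min_jf_j$. Consider pairs $(\lambda,\mu)$ with $|\lambda_j|\leq\ell$ and $\mu_A\in[0,\bar\mu]$ for every segment. Update $\lambda$ to the shadow values induced by the goods $\sqrt{\mu_A}(s_A,\frac12)$. Update $\mu_A$ to the point of $[0,\bar\mu]$ nearest to $\mu_A+|s_A|^2-f_A$. This map is continuous by Lemma \ref{demand}(b), so Brouwer's theorem gives a fixed point.

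At the fixed point, $\mu_A>0$ implies $|s_A|^2\geq f_A$. The corresponding good has revenue at least $\frac12\mu_A(|s_A|^2-\frac12f_A)\geq\frac14\mu_Af_A$. By \eqref{rev}, $\mu_A<\bar\mu$ for all $A$, and hence $|s_A|^2\leq f_A$ for all $A$. So $\lambda\in\cR$, and only tight segments have positive weight. By Lemma \ref{even}, this is an equilibrium.

Now take any equilibrium. Zero profit and \eqref{star} give, for each good,
\[
\E[q\,s'\lambda]=\E q^2+\tfrac14|s|^2\geq\E[q\,s'\lambda^*].
\]
Summing over goods yields $\langle y,\lambda-\lambda^*\rangle\geq0$. Since $\lambda\in\cR$,
\[
D_\cK^2=\|b-\lambda\|^2+2\langle y,\lambda-\lambda^*\rangle+\|\lambda-\lambda^*\|^2\geq D_\cR^2+\|\lambda-\lambda^*\|^2.
\]

Finally, the maximum of \eqref{util} equals $\frac12q'(I+S\Gamma_jS')q\geq\frac12y_j'\Gamma_jy_j$. Profits are zero, so total surplus is at least $\frac12\|b-\lambda\|^2\geq\frac12D_\cR^2$. This is at least $W(2H)$ by Lemma \ref{planner}.
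\end{proof}

\subsection{Segmentable Tastes}

Call the economy \textit{segmentable} if $D_\cK=D_\cR$. Write $z_A=\one_As_A$ for the profile that equals $s_A$ on $A$ and zero elsewhere.

\begin{proposition}\label{equiv}
The following are equivalent:
\begin{enumerate}
\item[(i)] the economy is segmentable;
\item[(ii)] every free-entry equilibrium delivers the bundles $y^*$;
\item[(iii)] some free-entry equilibrium delivers the bundles $y^*$;
\item[(iv)] there are $\lambda\in\cK$ and weights $\mu_A\geq0$ on its tight segments such that
\begin{equation}\label{decomp}
\Gamma^{-1}(b-\lambda)=\tfrac12\sum_A\mu_Az_A.
\end{equation}
\end{enumerate}
In that case $\lambda=\lambda^*$ in (iv), and the equilibrium weights are exactly the solutions of \eqref{decomp}.
\end{proposition}

\begin{proof}
Proposition \ref{general} shows that (i) implies (ii) and that (ii) implies (iii). If $\lambda\in\cK$ and $A$ is tight, Lemma \ref{even}(c) shows that the good $t(s_A,\frac12)$ sells $t/2$ to each type in $A$ and nothing to the others. For such goods, \eqref{shadow} reads as \eqref{decomp}. Hence (iii) implies (iv), and every solution of \eqref{decomp} is an equilibrium.

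Assume (iv). For $\tilde\lambda\in\cR$ and $A$ tight at $\lambda$,
\[
\langle z_A,\tilde\lambda\rangle=s_A'\E[\one_A\tilde\lambda]\leq f_A=\langle z_A,\lambda\rangle.
\]
Thus $\langle\Gamma^{-1}(b-\lambda),\tilde\lambda-\lambda\rangle\leq0$, so $\lambda$ is the projection of $b$ on $\cR$. It lies in the subset $\cK$, so it equals $\lambda^*$ and (i) holds.
\end{proof}

\subsection{Discussion}

A small firm facing equally eager buyers collects half of the surplus that its good could create. If buyers differ in eagerness, it collects less, by a fraction that depends on the design. This is Spence's source of bias in product selection. In a segmentable economy, entry continues until the buyers of each good are equally eager. No firm would gain from price discrimination, and the only distortion left in attribute bundles is the factor of two.

Not every economy is segmentable. Take $K=1$, $\Gamma_j=1$ and two types with $b_1>b_2>1$. Then $\lambda^*=b/\|b\|$ takes two different positive values. By Lemma \ref{even}(c) no segment is tight, so \eqref{decomp} fails. These consumers differ only vertically. The next section turns to horizontal differences.

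We will need one more definition. In a segmentable economy, let $\cT$ be the set of segments tight at $\lambda^*$, let $L$ be the span of $\{z_A:A\in\cT\}$, and let $\cM$ be the set of equilibrium weights. Pairing \eqref{decomp} with $\lambda^*$ fixes $\sum_A\mu_Af_A$, so $\cM$ is a compact polytope. Call the economy \textit{regular} if it is segmentable, $y^*\neq0$, and $\{z_A:\mu_A>0\}$ spans $L$ for every $\mu\in\cM$.

\section{The Product Range in Closed Form}

\subsection{The Square-Root Rule}

Type $j$'s \textit{ideal bundle} is $\Gamma_j^{-1}b_j$, the bundle at which her shadow values vanish. Write it as $\sigma a_j$. Scaling tastes by $\sigma$ scales all revenues by $\sigma^2$, so $\sigma^2$ measures market size. Let $\Sigma=(a_i'a_j)$ be the matrix of taste similarities and $F=\mathrm{diag}(f_j)$. Define
\[
\Theta=F^{-1/2}(F^{1/2}\Sigma F^{1/2})^{1/2}F^{-1/2}.
\]
This is the positive semidefinite solution of $\Theta F\Theta=\Sigma$. The \textit{correlation cone} $\COR$ is the set of non-negative combinations of the $J\times J$ matrices $\one_A\one_A'$. Interiors are taken within the symmetric matrices.

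\begin{proposition}\label{root}
Let $a_1,\ldots,a_J$ be linearly independent, and let $\Theta$ lie in the interior of $\COR$. For any salience matrices, the following hold for all sufficiently large $\sigma$.

(a) The economy is segmentable and every segment is tight. The equilibrium weights are the non-negative solutions of
\begin{equation}\label{sqrt}
\tfrac12\sum_A\mu_A\one_A\one_A'=G,\qquad\text{for a matrix }G=\sigma\Theta+O(1).
\end{equation}

(b) If $\Gamma_j=\gamma_jI$ for each $j$, then exactly
\[
G=\sigma\Theta-\mathrm{diag}\Big(\frac1{\gamma_jf_j}\Big),\qquad s_A=\sum_j(\Theta^{-1}\one_A)_j\,a_j.
\]

(c) Every taste profile in a neighbourhood of $b$ is segmentable. Almost every one is regular, with $\dim L=J(J+1)/2$, and each of its free-entry equilibria has at least $J(J+1)/2$ pairwise non-parallel designs.
\end{proposition}

\begin{proof}
Let $\lambda$ be the projection of $b$ on the compact convex set $\{\lambda:\E[\lambda\lambda']\preceq I\}$, which is contained in $\cK$. Put $y=\Gamma^{-1}(b-\lambda)$. Stack the $a_j'$, $\lambda_j'$ and $y_j'$ as the rows of $X$, $\Lambda$ and $Y$. Then $Y=\sigma X+O(1)$, which has rank $J$ for large $\sigma$.

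By the projection property, $F^{1/2}\Lambda$ maximises $\mathrm{tr}(Y'F^{1/2}O)$ over matrices $O$ of operator norm at most one. By the singular value decomposition, the unique maximiser is the polar factor of $F^{1/2}Y$. Therefore
\[
\Lambda\Lambda'=F^{-1},\qquad Y=GF\Lambda,\qquad G=F^{-1/2}(F^{1/2}YY'F^{1/2})^{1/2}F^{-1/2}.
\]
The square root is smooth on positive definite matrices, so $G=\sigma\Theta+O(1)$. Thus $G$ is interior to $\COR$ for large $\sigma$.

We have $s_A=\Lambda'F\one_A$, so $|s_A|^2=f_A$ and every segment is tight. The profile $z_A$ stacks to $\one_A\one_A'F\Lambda$. As $F\Lambda$ has full row rank, \eqref{decomp} is equivalent to \eqref{sqrt}. Proposition \ref{equiv} gives (a).

For (b), put $\tilde G=G+\mathrm{diag}(1/(\gamma_jf_j))$. Then $\sigma X=\tilde GF\Lambda$, so $\sigma^2\Sigma=\tilde GF\tilde G$. Since $\tilde G$ is positive definite, $\tilde G=\sigma\Theta$ and $F\Lambda=\Theta^{-1}X$.

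For (c), projections are continuous. Near $b$, then, $Y$ keeps rank $J$ and $G$ stays interior to $\COR$, so the argument above still applies. The matrices $\one_A\one_A'$ with $|A|\leq2$ span the symmetric matrices, whence $\dim L=J(J+1)/2$. Regularity can fail only if $G$ lies in one of the finitely many proper subspaces spanned by matrices $\one_A\one_A'$.

Now $b_j=\lambda_j+\Gamma_jy_j$ is a smooth function of $(G,\Lambda)$, and $\Lambda$ ranges over a manifold of dimension $JK-J(J+1)/2$. The exceptional tastes therefore lie in finitely many smooth images of manifolds of dimension below $JK$, and form a null set. In a regular economy at least $\dim L$ weights are positive. The designs $\Lambda'F\one_A$ are pairwise non-parallel because $\Lambda'F$ is injective.
\end{proof}

\subsection{Consumers on a Network}

The hypothesis on $\Theta$ follows from a simple condition on tastes. Let $e_j$ denote the $j$-th unit vector. Say that $\Sigma$ is the \textit{Green function of a connected network} if it is positive definite and
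\begin{equation}\label{green}
\Sigma^{-1}=\sum_{i<j}w_{ij}(e_i-e_j)(e_i-e_j)'+\mathrm{diag}(k_j),
\end{equation}
where $w_{ij}=w_{ji}\geq0$, $k_j\geq0$, and the links with $w_{ij}>0$ connect all types. Regressing $a_i$ on the other ideal bundles then gives the coefficients $w_{ij}/(k_i+\sum_lw_{il})$. These are non-negative and sum to at most one, as in the spatial autoregressions of Besag (1974).

The network may be a circle, a grid or any other connected graph. For a Hotelling line, place the types at $\xi_1<\cdots<\xi_J$ and let $\Sigma_{ij}=\exp(-|\xi_i-\xi_j|)$. Put $\varrho_j=\exp(\xi_j-\xi_{j+1})$ and $\varrho_0=\varrho_J=0$. Then \eqref{green} holds with links between adjacent types only, and
\[
w_{j,j+1}=\frac{\varrho_j}{1-\varrho_j^2},\qquad k_j=1-\frac{\varrho_{j-1}}{1+\varrho_{j-1}}-\frac{\varrho_j}{1+\varrho_j}>0.
\]

\begin{proposition}\label{network}
If $\Sigma$ is the Green function of a connected network, then $\Theta$ lies in the interior of $\COR$, whatever the masses $f_j$.
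\end{proposition}

\begin{proof}
Apply the identity $\sqrt x=\frac2\pi\int_0^\infty(x^{-1}+t^2)^{-1}dt$ to the eigenvalues of $F^{1/2}\Sigma F^{1/2}$. This gives
\[
\Theta=\frac2\pi\int_0^\infty Q_t^{-1}\,dt,\qquad Q_t=\Sigma^{-1}+t^2F.
\]
For $t>0$, add a node $0$ to the network and link it to each $j$ with weight $k_j+t^2f_j>0$. Then $Q_t$ is the Laplacian of the enlarged network with row and column $0$ deleted.

Give each forest the product of its link weights. The all-minors matrix-tree theorem (Chaiken, 1982) states that $\det(Q_t)(Q_t^{-1})_{ij}$ is the total weight of the spanning forests with two trees, one containing $0$ and the other containing both $i$ and $j$. Group these forests by the node set $A$ of the second tree. We obtain
\[
Q_t^{-1}=\sum_Ac_A(t)\one_A\one_A',
\]
where $c_A(t)>0$ if $A$ is connected and $c_A(t)=0$ otherwise. Each $c_A(t)$ is bounded by a diagonal entry of $Q_t^{-1}$, and so is integrable. Hence $\Theta$ is a strictly positive combination of the matrices $\one_A\one_A'$ with $A$ connected.

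It remains to show that these matrices span the symmetric matrices. Singletons give the diagonal. For $i\neq j$, take the nodes $P$ of a path from $i$ to $j$. Then
\[
e_ie_j'+e_je_i'=\one_P\one_P'-\one_{P\setminus i}\one_{P\setminus i}'-\one_{P\setminus j}\one_{P\setminus j}'+\one_{P\setminus\{i,j\}}\one_{P\setminus\{i,j\}}',
\]
and each of these four sets is connected or empty.
\end{proof}

\subsection{Independent Traits}

Segmentability is also possible with far more types than attributes. Index attributes by $k=0,\ldots,K-1$, and let all types share $\Gamma=\mathrm{diag}(\gamma_k)$. A type is a list of $K-1$ independent binary traits, so $J=2^{K-1}$. Trait $k\geq1$ has frequency $\alpha_k\in(0,1)$. Let $\chi_k$ be its indicator, standardised to mean zero and variance one, and put $\chi_0=1$. Tastes are
\[
b=\sum_k\beta_k\chi_ke_k,\qquad\beta_k\geq0,\quad\beta_k\neq1.
\]
Everyone agrees about attribute $0$, while $\beta_k$ measures disagreement about attribute $k\geq1$. Put $t_k=(\beta_k-1)_+/\gamma_k$.

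\begin{proposition}\label{traits}
If $t_0>\sum_{k\geq1}t_k$, this economy is regular and its equilibrium weights are unique. The mass-market design $e_0$ is sold to everyone. For each $k\geq1$ with $\beta_k>1$, the niche designs
\[
e_0+\sqrt{\tfrac{1-\alpha_k}{\alpha_k}}\;e_k\qquad\text{and}\qquad e_0-\sqrt{\tfrac{\alpha_k}{1-\alpha_k}}\;e_k
\]
are sold to the consumers with and without trait $k$, respectively. Up to scale, no other design is sold.
\end{proposition}

\begin{proof}
Let $\lambda=\sum_k\min\{\beta_k,1\}\chi_ke_k$. The $\chi_k$ are orthonormal, so $\E[\lambda\lambda']\preceq I$ and $\lambda\in\cK$. By Bessel's inequality, $A$ is tight if and only if $\one_A$ lies in the span of the $\chi_k$ with $\beta_k>1$. These include $\chi_0$, since $t_0>0$. An affine function that depends on two or more traits takes at least three values. So the tight segments are the whole population and, for $\beta_k>1$, the set $A_k$ with trait $k$ and its complement.

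Computing $s_A/f_A$ gives the stated designs. The $z_A$ are linearly independent, since coordinate $k$ involves only $A_k$ and $A_k^c$, which are disjoint. Finally,
\[
\Gamma^{-1}(b-\lambda)=\sum_kt_k\chi_ke_k=\Big(t_0-\sum_{k\geq1}t_k\Big)e_0+\sum_{k\geq1:\,\beta_k>1}t_k\Big(\frac{z_{A_k}}{\alpha_k}+\frac{z_{A_k^c}}{1-\alpha_k}\Big).
\]
This is \eqref{decomp} with a positive weight on every tight segment.
\end{proof}

\subsection{Discussion}

Equation \eqref{sqrt} has an observable meaning, since $\sum_nq_{ni}q_{nj}=G_{ij}/2$. The overlap between the baskets of two types is read off the square root of taste similarity. Matching all pairwise overlaps takes $J(J+1)/2$ free weights, which is why there are so many designs. With unit demand and no ties, $J$ types could buy at most $J$ goods. Here consumers combine goods, and for $J>3$ most designs are aimed at coalitions of types.

Proposition \ref{traits} gives a threshold for niches. An attribute on which consumers disagree is left out if $\beta_k<1$, and supports two niches if $\beta_k>1$. When all disagreement is below the threshold, we recover the undifferentiated market of Rodrigues (2026a).

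\section{Product Design under Single-Product Firm Pricing}

We now return to the $N$-firm game, in which each firm anticipates the effect of its design on all prices.

\subsection{Existence}

\begin{theorem}\label{main}
Let the economy be regular. There is a family $\cU\subseteq\cT$ of at least $\dim L$ segments such that, for every sufficiently large $N$, some design profile has the following properties.

(a) Its price subgame has a unique equilibrium, which is pure and gives every firm a positive profit.

(b) No firm gains from any other design in $\R^K$, whichever pure or mixed price equilibrium follows. The profile is therefore part of a subgame-perfect equilibrium.

(c) The firms split into non-empty groups, one for each $A\in\cU$. The firms of group $A$ share a design and sell to exactly the types in $A$. Their orientation converges to that of $s_A$, and different groups have different orientations.

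(d) Consumers obtain the attribute bundles $y^*+O(1/N)$.
\end{theorem}

Throughout this subsection, $s_A$ and $z_A$ are evaluated at $\lambda^*$. We begin with an auxiliary \textit{linear game}. Give each firm $n$ a label $A_n\in\cT$, and write
\[
s_n=\sqrt{x_n}\,d_n,\qquad|d_n|^2=f_{A_n},\qquad p_n=\sqrt{x_n}\,r_n.
\]
Call $x_n$ the firm's \textit{scale}. In the linear game, firm $n$ sells $\sqrt{x_n}(d_n'\lambda_j-r_n)$ to each $j\in A_n$, whatever the sign, and nothing to other types. Shadow values solve
\begin{equation}\label{lin}
\Gamma^{-1}(b-\lambda)=\sum_nx_n\one_{A_n}d_n(d_n'\lambda-r_n).
\end{equation}
Raising $r_n$ by one unit raises $d_n'\E[\one_{A_n}\lambda]$ by $x_nh_n$, where
\[
h_n=\E\Big[\one_{A_n}d_n'\Big(\Gamma^{-1}+\sum_ix_i\one_{A_i}d_id_i'\Big)^{-1}d_n\Big],\qquad x_nh_n<f_{A_n}.
\]
Revenue is thus strictly concave in the firm's own price. The first-order condition and the resulting profit $x_ng_n$ are given by
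\begin{equation}\label{margin}
r_n=\frac{d_n'\E[\one_{A_n}\lambda]}{2f_{A_n}-x_nh_n},\qquad
g_n=\frac{(d_n'\E[\one_{A_n}\lambda])^2-(r_nx_nh_n)^2}{4f_{A_n}}-\frac{f_{A_n}}4.
\end{equation}
Substituting these prices into \eqref{lin} gives a linear system in $\lambda$, which is positive definite by Cauchy--Schwarz. So the linear game has exactly one price equilibrium.

\begin{lemma}\label{local}
Let the economy be regular. There are $\delta>0$ and $\cU\subseteq\cT$, with $\{z_A:A\in\cU\}$ spanning $L$, such that for all large $N$ the firms can be split into non-empty groups with labels $A\in\cU$, sizes $N_A$ and designs $\sqrt{x_A}\,d_A$, as follows.

(a) $x_A=O(1/N)$, $d_A=s_A+O(1/N)$, and $(N_Ax_A)$ is within $O(1/N)$ of $\cM$.

(b) In the linear game, $\lambda=\lambda^*+O(1/N)$ and all profits are positive.

(c) In the linear game, no firm gains by taking a label $B\in\cT$ and a design $\sqrt x\,d$ with $x\leq\delta$, $|d|^2=f_B$ and $|d-s_B|\leq\delta$.
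\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Prices of $\ell|s_n|$ or more sell nothing, and revenue is continuous in prices. Every price subgame therefore has a mixed equilibrium, by the theorem of Glicksberg (1952) for continuous games on compact strategy sets.

Take the profile of Lemma \ref{local}. Let one firm choose any design $s$, possibly its prescribed one, and fix any equilibrium of the true price subgame. Let $p$, $q$ and $\Pi_0$ be that firm's price, sales and expected profit. In this proof $\E$ also averages over price lotteries. The $O(1/N)$ terms are uniform in all these choices.

\textit{Step 1: an inequality for all price equilibria.} Consider a rival $n$ in group $A$. Put $u_n=d_A'\lambda$ and $\hat q_n=(u_n-r_n)_+$. By Lemma \ref{demand}(c), posting any $r$ instead would give it revenue per unit of scale
\begin{equation}\label{post}
r\,\E(u_n-r)_++O(x_n),
\end{equation}
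uniformly in $r$. The price $r=\frac12$ is available, so
\[
\E[r_n\hat q_n]\geq\tfrac12\E[\one_Au_n]-\tfrac14f_A-O(1/N).
\]
We also have $\hat q_nu_n=\hat q_n^2+r_n\hat q_n$. By Lemma \ref{even}(c), $s_A'\lambda^*\leq\one_A$ with equality on $A$. Together these give
\begin{align*}
\E[(\hat q_n-\tfrac12\one_A)(u_n-s_A'\lambda^*)]
&\geq\E\hat q_n^2+\E[r_n\hat q_n]-\E[\one_A\hat q_n]-\tfrac12\E[\one_Au_n]+\tfrac12f_A\\
&\geq\E(\hat q_n-\tfrac12\one_A)^2-O(1/N).
\end{align*}
Let $y^R$ be the bundles supplied by the rivals. By Lemma \ref{local}(a), summing over rivals,
\[
y^R-y^*=\sum_nx_ns_{A_n}(\hat q_n-\tfrac12\one_{A_n})+O(1/N).
\]
Also $u_n=s_{A_n}'\lambda+O(1/N)$, and $\sum_nx_n$ is bounded. Hence
\[
\E[(y^R-y^*)'(\lambda-\lambda^*)]\geq V-O(1/N),\qquad V=\sum_nx_n\E(\hat q_n-\tfrac12\one_{A_n})^2.
\]
For the remaining firm, \eqref{star} gives
\[
\Pi_0=\E[q\,s'\lambda]-\E q^2-\tfrac14|s|^2\leq\E[q\,s'(\lambda-\lambda^*)].
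\]
Add the last two inequalities and use $y^R+sq-y^*=-\Gamma^{-1}(\lambda-\lambda^*)$. The result is
\begin{equation}\label{key}
\Pi_0+V+\E\|\lambda-\lambda^*\|^2\leq O(1/N).
\end{equation}

\textit{Step 2: profitable designs are small and aimed at a tight segment.} Consider a sequence with $N\to\infty$ and $\Pi_0>0$. By \eqref{key}, $V\to0$ and $\lambda\to\lambda^*$ in mean square. So $y^R$ and $y^R+sq$ both converge in mean to $y^*$, and $|s|\E q\to0$. Positive profit then forces
\[
\tfrac14|s|^2<\E[pq]\leq\ell|s|\E q\to0.
\]
Put $\hat s=s/|s|$. Dividing the first inequality by $|s|^2$ gives
\[
\tfrac14<\max_{r\geq0}r\,\E(\hat s'\lambda^*-r)_++\ell\,\E|\lambda-\lambda^*|.
\]
Any limit point of $\hat s$ thus breaks even at $\lambda^*$ for some price. By Lemma \ref{even}(b), along a subsequence there is $B\in\cT$ such that $s=\sqrt x\,d$, with $|d|^2=f_B$, $x\to0$ and $d\to s_B$. Give the firm the label $B$.

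\textit{Step 3: prices are those of the linear game.} Along this subsequence, $x_n\to0$ and $d_n\to s_{A_n}$ uniformly over all $N$ firms. By \eqref{post} and Lemma \ref{even}(c), posting $r$ earns firm $n$ revenue per unit of scale $f_{A_n}r(1-r)_++o(1)$, uniformly in $r$ and $n$. All best replies are therefore within $o(1)$ of $\frac12$.

Fix a small $\delta'>0$, and consider the box of prices with $|r_n-\frac12|\leq\delta'$ for all $n$. There $\lambda^*$ solves \eqref{shadow} up to an error $O(\delta')+o(1)$. By Lemma \ref{demand}(b), $\lambda$ is close to $\lambda^*$ throughout the box. So $d_n'\lambda_j-r_n$ is positive for $j\in A_n$ and negative otherwise, and true demand equals that of the linear game on the box.

For large $N$, equilibrium prices lie in the interior of the box almost surely. Expected revenue is strictly concave in own price there. Each firm's price is thus deterministic and satisfies \eqref{margin}.

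\textit{Step 4: conclusion.} If the firm keeps its prescribed design, then $\Pi_0\geq-\frac14|s|^2=-O(1/N)$. Inequality \eqref{key} again gives $\lambda\to\lambda^*$, and Step 3 applies with the prescribed labels. For large $N$, every price equilibrium of the prescribed profile is therefore that of the linear game. This proves (a), (c) and (d). Orientations differ across groups because $A=\{j:s_A'\lambda_j^*>0\}$.

Suppose that (b) fails for infinitely many $N$. The deviations have $\Pi_0>0$. By Steps 2 and 3, along a subsequence they eventually fall under Lemma \ref{local}(c) and earn their linear-game profit. This is a contradiction.
\end{proof}

Propositions \ref{root} and \ref{network} turn the theorem into a statement about primitives.

\begin{corollary}
Fix any masses and salience matrices. Let the ideal bundles be linearly independent, with $\Sigma$ the Green function of a connected network, and let $\sigma$ be sufficiently large. For almost every taste profile near $b$ and every sufficiently large $N$, the $N$-firm game has a subgame-perfect equilibrium with at least $J(J+1)/2$ pairwise non-parallel designs. Its attribute bundles are within $O(1/N)$ of those chosen by a planner with doubled design costs.
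\end{corollary}

The theorem also applies to every economy in Proposition \ref{traits}.

\subsection{Other Equilibria}

If a price subgame has several equilibria, rivals might answer a tiny change of design by switching to a different one. Reactions of this kind are a known obstacle to limit theorems (Green, 1980). Call a sequence of equilibria with $N\to\infty$ \textit{non-punitive} if, whenever a firm whose design tends to zero deviates to another design that tends to zero, the change in $\lambda$ tends to zero in mean. By \eqref{key}, the equilibria of Theorem \ref{main} have this property.

\begin{proposition}\label{converse}
Consider any economy, segmentable or not.

(a) Take a non-punitive sequence of subgame-perfect equilibria with pure designs and pure on-path prices. Every limit point of its shadow values belongs to a free-entry equilibrium. In a segmentable economy, the attribute bundles therefore converge to $y^*$.

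(b) Let $a_1,\ldots,a_J$ span $R$ dimensions. If $\sigma$ and $N$ are sufficiently large, the designs span at least $R$ dimensions in every subgame-perfect equilibrium with pure designs.
\end{proposition}

\begin{proof}
The zero design guarantees zero profit, so every firm covers its cost. By \eqref{rev}, $\sum_n|s_n|^2\leq\|b\|^2$, and some firm has revenue at most $\|b\|^2/(4N)$. Its profit and its cost obey the same bound.

(a) Let the shadow values converge to $\lambda$ along a subsequence. If that firm chooses $N^{-1/4}s$, it can then post $N^{-1/4}p$. By the non-punitive property and Lemma \ref{demand}(c), it earns at least $N^{-1/2}(\Pi(s,p;\lambda)+o(1))$. Hence $\Pi(s,p;\lambda)\leq0$ for all goods, and $\lambda\in\cR$.

Each firm with $s_n\neq0$ covers its cost, so $p_n\leq\ell|s_n|$. By compactness, the normalised goods $(s_n,p_n)/|s_n|$ uniformly approach the set of normalised goods that break even at $\lambda$. This set is finite by Lemma \ref{even}(b). Along a further subsequence, the total of $|s_n|^2$ near each of its points converges. Passing to the limit in \eqref{shadow} gives a free-entry equilibrium. The last claim follows from Proposition \ref{equiv}.

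(b) By compactness, there is $c>0$ such that every subspace of dimension below $R$ has a unit normal $v$ with $v'a_j\geq c$ for some $j$. Suppose the designs lie in such a subspace, and let the same firm choose $s=\Gamma_j^{-1}v$. Whatever its rivals charge,
\[
s'\lambda_j=v'(\sigma a_j-y_j)=\sigma v'a_j-(v's)q_j.
\]
It can thus secure revenue $f_j\sigma^2c^2/(4(1+v's))$, at a cost that is bounded independently of $\sigma$ and $N$. Its equilibrium profit is $O(\sigma^2/N)$. For large $\sigma$ and $N$ the deviation pays.
\end{proof}

\subsection{Discussion}

Part (b) shows how much minimum differentiation owes to the representative consumer. If two ideal bundles are not parallel, a large market with many firms has no equilibrium in which all designs are parallel.

It may seem surprising that Theorem \ref{main} is exact, given that firms cannot be divided so as to equalise profits across segments. The reason is that a firm which switches segment arrives after the incumbents there have committed to their scales. Suppose profits are equal across groups, and let $\rho<1$ be the competitive overlap between the two segments, as defined in the Appendix. To leading order, the switcher keeps only the fraction $(1+\rho)^2/4$ of its profit. This slack absorbs the integer constraint.

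\section{Numerical Example}

Phones have three attributes: battery, camera and screen. There are three equally numerous types with $\Gamma_j=I$. Each values all three attributes but has a favourite:
\[
\begin{pmatrix}b_1'\\b_2'\\b_3'\end{pmatrix}=\frac1{\sqrt3}\begin{pmatrix}9&3&1\\3&10&2\\1&2&9\end{pmatrix}.
\]
Take $\lambda_j=\sqrt3\,e_j$. Then $\E[\lambda\lambda']=I$, every segment is tight, and $s_A=\one_A/\sqrt3$. Equation \eqref{decomp} becomes
\[
\tfrac12\sum_A\mu_A\one_A\one_A'=\begin{pmatrix}6&3&1\\3&7&2\\1&2&6\end{pmatrix}.
\]
Its non-negative solutions are indexed by $t\in[0,1]$:
\[
\begin{array}{c|ccccccc}
A&\{1\}&\{2\}&\{3\}&\{1,2\}&\{2,3\}&\{1,3\}&\{1,2,3\}\\\hline
\mu_A/2&2+t&2+t&3+t&3-t&2-t&1-t&t
\end{array}
\]
By Proposition \ref{equiv}, these are all the free-entry equilibria. Each phone carries the favourite attributes of its buyers in equal amounts, and nothing else. Three types support six or seven designs.

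The only linear relation among the seven matrices $\one_A\one_A'$ involves all of them, and at most one weight vanishes at any $t$. The economy is therefore regular. By Theorem \ref{main}, sufficiently many identical firms can split into six or seven groups in an exact equilibrium.

\section{Discussion and Conclusion}

Characteristics-based linear demand remains tractable with heterogeneous consumers and corner solutions. In segmentable economies, free entry delivers the attributes that a planner would choose at twice the design cost. In regular economies with many firms, nearly the same outcome arises in an exact equilibrium of the design-then-price game. For consumers on a network in a large market, the product range comes from a matrix square root, and generically contains at least quadratically many designs in the number of types.

Several questions remain open. When consumers differ mainly vertically, segmentability can fail, and I do not know whether the free-entry outcome is unique or can be sustained by finitely many firms. Theorem \ref{main} gives no explicit threshold for $N$, and it does not exclude further equilibria sustained by punitive pricing. I have also kept design costs common to all firms and the number of types finite.

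\section*{References}
\small

Ansari, A., Economides, N., and Steckel, J. (1998). The max-min-min principle of product differentiation. Journal of Regional Science, 38(2), 207--230.

Bach, F., Mairal, J., and Ponce, J. (2008). Convex sparse matrix factorizations. arXiv:0812.1869.

Bar-Isaac, H., Caruana, G., and Cu\~nat, V. (2023). Targeted product design. American Economic Journal: Microeconomics, 15(2), 157--186.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. Journal of the Royal Statistical Society, Series B, 36(2), 192--236.

Chaiken, S. (1982). A combinatorial proof of the all minors matrix tree theorem. SIAM Journal on Algebraic and Discrete Methods, 3(3), 319--329.

d'Aspremont, C., Gabszewicz, J., and Thisse, J. (1979). On Hotelling's ``Stability in competition''. Econometrica, 47(5), 1145--1150.

Deza, M., and Laurent, M. (1997). Geometry of Cuts and Metrics. Berlin: Springer.

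Dixit, A., and Stiglitz, J. (1977). Monopolistic competition and optimum product diversity. American Economic Review, 67(3), 297--308.

Economides, N. (1989). Symmetric equilibrium existence and optimality in differentiated product markets. Journal of Economic Theory, 47(1), 178--194.

Glicksberg, I. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. Proceedings of the American Mathematical Society, 3(1), 170--174.

Green, E. (1980). Noncooperative price taking in large dynamic markets. Journal of Economic Theory, 22(2), 155--182.

Hart, O. (1979). Monopolistic competition in a large economy with differentiated commodities. Review of Economic Studies, 46(1), 1--30.

Irmen, A., and Thisse, J. (1998). Competition in multi-characteristics spaces: Hotelling was almost right. Journal of Economic Theory, 78(1), 76--102.

Jagadeesan, M., Garg, N., and Steinhardt, J. (2023). Supply-side equilibria in recommender systems. Advances in Neural Information Processing Systems, 36. arXiv:2206.13489.

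Johnson, J., and Myatt, D. (2006). On the simple economics of advertising, marketing, and product design. American Economic Review, 96(3), 756--784.

Lancaster, K. (1975). Socially optimal product differentiation. American Economic Review, 65(4), 567--585.

Miyashita, M. (2026). Characteristics design: A hedonic approach to optimal product differentiation. arXiv:2601.21573.

Pellegrino, B. (2025). Product differentiation and oligopoly: A network approach. American Economic Review, 115(4), 1170--1225.

Rodrigues, A. (2026a). Endogenous product design: A linear demand approach. arXiv:2602.02833.

Rodrigues, A. (2026b). Linear demand systems are consistent with discrete choice. arXiv:2610.13785.

Spence, M. (1976). Product selection, fixed costs, and monopolistic competition. Review of Economic Studies, 43(2), 217--235.

Voelkening, D. (2026). Product design in an hedonically differentiated duopoly. Working paper.

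Vogel, J. (2008). Spatial competition with heterogeneous firms. Journal of Political Economy, 116(3), 423--466.

von Ungern-Sternberg, T. (1988). Monopolistic competition and general purpose products. Review of Economic Studies, 55(2), 231--246.

\normalsize
\appendix
\section{Appendix}

\subsection{Proofs of Lemmas 1--3}

\begin{proof}[Lemma \ref{demand}]
Utility \eqref{util} is strictly concave and coercive. Its Kuhn--Tucker conditions are $q_{nj}=(s_n'\lambda_j-p_n)_+$, which gives \eqref{shadow}. Let $\gamma$ be the largest eigenvalue of any $\Gamma_j$. The map $\Psi(v)=\Gamma_j^{-1}v+\sum_ns_n(s_n'v-p_n)_+$ satisfies
\[
(v-\tilde v)'(\Psi(v)-\Psi(\tilde v))\geq|v-\tilde v|^2/\gamma.
\]
Hence $|v-\tilde v|\leq\gamma|\Psi(v)-\Psi(\tilde v)|$. Since $\Psi(\lambda_j)=\Gamma_j^{-1}b_j$ and $\Psi(0)=0$, this proves uniqueness, (a) and (b), with $\ell=\gamma\max\{1,\max_j|\Gamma_j^{-1}b_j|\}$. For (c), the old $\lambda_j$ solves the new equation up to $s_n$ times the difference of two numbers in $[0,\ell|s_n|]$.
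\end{proof}

\begin{proof}[Lemma \ref{even}]
With the maximum taken over all sets of types, including the empty one,
\[
\Pi(s,p;\lambda)=\max_A\big\{p(s's_A-pf_A)-\tfrac14|s|^2\big\}=\max_A\big\{p^2(|s_A|^2-f_A)-\tfrac14|s-2ps_A|^2\big\}.
\]
This gives (a) and the list of goods in (b). For such a good, every maximising set is tight and has $s_A=s/(2p)$, so all maximising sets have the same mass. They are the sets between $\{s'\lambda>p\}$ and $\{s'\lambda\geq p\}$. These two sets therefore coincide, which proves (b).

For (c), note that
\[
f_A=\E[\one_As_A'\lambda]\leq\E[\one_A(s_A'\lambda)_+]\leq\sqrt{f_A}\,\big(\E(s_A'\lambda)_+^2\big)^{1/2}\leq f_A.
\]
Equality in Cauchy--Schwarz gives $(s_A'\lambda)_+=\one_A$. Next, the function $t\mapsto|s_A+te|^2-\E[\one_A((s_A+te)'\lambda)^2]$ vanishes at $t=0$. It is non-negative for small $|t|$ because $\lambda\in\cK$. Its second derivative is therefore non-negative.
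\end{proof}

\begin{proof}[Lemma \ref{planner}]
(a) Put $c=\sqrt{\tau/2}$. Let $\lambda$ be the projection of $b$ on $c\cK$, and let $\bar y=\Gamma^{-1}(b-\lambda)$. The surplus of a plan with bundles $y$ can be written as
\[
\tfrac12\|b-\lambda\|^2-\tfrac12\langle y-\bar y,\Gamma(y-\bar y)\rangle+\sum_n\Big(\E[q_ns_n'\lambda]-\tfrac12\E q_n^2-\tfrac12c^2|s_n|^2\Big).
\]
Each term of the sum is non-positive, by the first inequality in \eqref{star}.

The set $\cK$ is defined by the compact family of constraints $\E[q\,s'\lambda]\leq1$, for $q\geq0$, $\E q^2=1$ and $|s|=1$. All are slack at the origin. So the normal vector $\bar y$ is a finite non-negative combination of profiles $qs$ whose constraints bind at $\lambda/c$. Write each term as $q_ns_n$ with $(\E q_n^2)^{1/2}=c|s_n|$. This plan delivers $\bar y$ and makes the sum zero. It is therefore optimal, and every optimal plan has $y=\bar y$.

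(b) Let $\lambda\in\cR$ and $u=(s'\lambda)_+$. Order the types so that $u_1\geq\cdots\geq u_J$. Put $u_{J+1}=0$, $\phi_0=0$ and $\phi_i=f_1+\cdots+f_i$. Then
\[
\E u^2=\sum_i(u_i-u_{i+1})\,s's_{\{1,\ldots,i\}}\leq|s|\sum_iu_i\big(\sqrt{\phi_i}-\sqrt{\phi_{i-1}}\big).
\]
By Cauchy--Schwarz, $\E u^2\leq|s|^2\sum_i(\sqrt{\phi_i}-\sqrt{\phi_{i-1}})^2/f_i$. The first term of this sum is one. Each later term is at most $\int_{\phi_{i-1}}^{\phi_i}dt/(4t)$, again by Cauchy--Schwarz. The sum is thus at most $H$.
\end{proof}

\subsection{Proof of Lemma 4}

\textit{Step 1: derivatives.} Describe a group $A$ by its total scale $\mu_A$, the scale $x_A$ of each member, and its orientation $d_A$. Let $\omega$ collect these data for all groups. Add one more firm, with label $B\in\cT$ and design $\sqrt x\,d$, and let $g_B(x,d;\omega)$ be its profit per unit of scale. A member of group $A$ faces $\omega_{-A}$, which is $\omega$ with $\mu_A$ lowered by $x_A$.

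In \eqref{lin} and \eqref{margin}, a sum over group $A$ is $\mu_A$ times a common term. So $\lambda$ and $g_B$ extend to smooth functions of real arguments near any \textit{base point}
\[
\mu=m\in\cM,\qquad x_A=x=0,\qquad d_A=s_A,\qquad d=s_B.
\]
At a base point, $\lambda=\lambda^*$, every $r_n$ equals $\frac12$, and $g_B=0$. Define
\[
\cB_m\zeta=\Gamma^{-1}\zeta+\sum_Am_Az_A\Big(s_A'\zeta-\frac{\langle z_A,\zeta\rangle}{2f_A}\Big),\qquad\kappa_{AB}(m)=\langle z_A,\cB_m^{-1}z_B\rangle.
\]
The operator $\cB_m$ is self-adjoint for $\langle\cdot,\cdot\rangle$, and is positive definite by Cauchy--Schwarz.

Differentiating \eqref{lin} at a base point shows that additional scale with label $A$ moves $\lambda$ at the rate $-\frac12\cB_m^{-1}z_A$. By \eqref{margin}, the first-order change in $g_B$ is $\frac12\langle z_B,\lambda-\lambda^*\rangle$. In particular,
\begin{equation}\label{slope}
\partial_xg_B=-\tfrac14\kappa_{BB}\quad\text{at a base point.}
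\end{equation}

\textit{Step 2: choosing the groups.} By Kakutani's theorem, some $m^1\in\cM$ minimises $\sum_A\sqrt{\kappa_{AA}(m^1)}\,\mu_A$ over $\mu\in\cM$. Let $\cU$ be its support. By regularity, $\{z_A:A\in\cU\}$ spans $L$. For a pair $(m,\zeta)$, put
\[
\theta_A=\frac{\langle z_A,\zeta\rangle}{\sqrt{\kappa_{AA}}},\qquad\rho_{AB}=\frac{\kappa_{AB}}{\sqrt{\kappa_{AA}\kappa_{BB}}}.
\]
Linear programming duality gives $\zeta^1\in L$ such that, at $(m^1,\zeta^1)$, we have $\theta_A\leq1$ on $\cT$ and $\theta_A=1$ on $\cU$. For $A\neq B$ the profiles $z_A$ and $z_B$ have different supports, so $\rho_{AB}<1$. Thus at $(m^1,\zeta^1)$,
\begin{equation}\label{slack}
m_A>0,\qquad\theta_A>0,\qquad\theta_B+\rho_{AB}\theta_A<2\theta_A\qquad(A\in\cU,\ B\in\cT\setminus\{A\}).
\end{equation}

Let $\cM_\cU$ be the affine space of all $m\in\R^\cU$ with $\frac12\sum_Am_Az_A=y^*$. The space $\cM_\cU\times L$ has dimension $|\cU|$. Define a rational map from it to $\R^\cU$ by
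\[
\Phi_A(m,\zeta)=\frac{\kappa_{AA}(m)\,m_A}{2\langle z_A,\zeta\rangle}.
\]
Its Jacobian determinant is not identically zero. To see this, take a vertex $m^0$ of the polytope $\{m\in\cM_\cU:m\geq0\}$. The $z_A$ on its support are linearly independent, and so form a basis of $L$ by regularity. Suppose that $(\dot m,\dot\zeta)$ lies in the kernel of the derivative at $(m^0,\zeta^1)$. The coordinates with $m_A^0=0$ give $\dot m_A=0$ there. Since $\sum_A\dot m_Az_A=0$, independence gives $\dot m=0$. The other coordinates then give $\langle z_A,\dot\zeta\rangle=0$ on a basis, so $\dot\zeta=0$.

A non-zero rational function is non-zero on a dense set. We can therefore choose $(\bar m,\bar\zeta)$ near $(m^1,\zeta^1)$ at which \eqref{slack} holds and $\Phi$ has an invertible derivative. Rescaling $\bar\zeta$ by a positive number preserves both properties. Rescale it so that the entries of $\bar\nu=\Phi(\bar m,\bar\zeta)$ sum to one. These will be the limiting shares of the groups.

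\textit{Step 3: solving the first-order conditions.} Parametrise orientations near $s_A$ by
\[
d_A(v)=\sqrt{f_A}\,\frac{s_A+v}{|s_A+v|},\qquad v\perp s_A,
\]
and let $P_A$ be the orthogonal projection on $s_A^\perp$. The first-order conditions for a member of group $A$, evaluated at $(x_A,d_A;\omega_{-A})$, are
\begin{equation}\label{foc}
\nabla_vg_A=0,\qquad g_A+x_A\partial_xg_A=0.
\end{equation}
Take parameters $(\epsilon,\nu)$ near $(0,\bar\nu)$, and unknowns $m\in\cM_\cU$ near $\bar m$, $\eta\in L$ and $v_A\perp s_A$. Set
\[
\mu_A=m_A+\epsilon\langle z_A,\eta\rangle,\qquad x_A=\epsilon\mu_A/\nu_A,\qquad d_A=d_A(\epsilon v_A).
\]
There are $K|\cU|$ unknowns and as many equations. At $\epsilon=0$ we are at a base point whatever the unknowns, so \eqref{foc} holds and $\lambda=\lambda^*$. Hence $\zeta=(\lambda-\lambda^*)/\epsilon$, and the left sides of \eqref{foc} divided by $\epsilon$, extend smoothly to $\epsilon=0$.

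At $\epsilon=0$, differentiating \eqref{lin} shows that $\zeta$ is given by
\begin{equation}\label{l1}
\cB_m\zeta=-\tfrac12\sum_A\langle z_A,\eta\rangle z_A-\sum_Am_A\one_A\big(\tfrac12v_A+s_A\,v_A'\lambda^*\big)+c,
\end{equation}
and the divided conditions \eqref{foc} become, up to constant factors,
\begin{align}
v_A&=P_A\E[\one_A\zeta]+c_A,\label{l2}\\
2\langle z_A,\zeta\rangle&=\kappa_{AA}(m)\,m_A/\nu_A.\label{l3}
\end{align}
Here $c$ and $c_A$ are smooth functions of $(m,\nu)$ alone. The term $c$ comes from the terms $x_nh_n$ in prices. For \eqref{l2}, the gradient of $d_A(v)'\E[\one_A\lambda]$ at fixed $\lambda$ is $P_A\E[\one_A(\lambda-\lambda^*)]-v$ to first order. All other effects of the firm's own orientation carry the factor $x_A$, and make up $c_A$. Equation \eqref{l3} follows from Step 1.

Fix $(m,\nu)$. We claim that the affine map taking $(\eta,(v_A))$ to the residuals of \eqref{l2}, together with the $\langle\cdot,\cdot\rangle$-orthogonal projection of $\zeta$ on $L$, is invertible. The dimensions agree, so it suffices to consider \eqref{l1} and \eqref{l2} with $c=0$, $c_A=0$ and $\zeta\perp L$. Put $X_A=(\E[\one_A(s_A'\zeta)^2])^{1/2}$ and pair \eqref{l1} with $\zeta$:
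\begin{align*}
0&=\|\zeta\|^2+\sum_Am_A\Big(X_A^2+\tfrac12|v_A|^2+\E[\one_A(s_A'\zeta)(v_A'\lambda^*)]\Big)\\
&\geq\|\zeta\|^2+\sum_Am_A\Big(X_A^2+\tfrac12|v_A|^2-X_A|v_A|\Big)\geq\|\zeta\|^2.
\end{align*}
The first inequality uses Lemma \ref{even}(c). So $\zeta=0$, and then $v_A=0$. Equation \eqref{l1} gives $\sum_A\langle z_A,\eta\rangle^2=0$, so $\eta=0$. This proves the claim.

We may thus use those residuals and that projection as coordinates in place of $(\eta,(v_A))$. The system at $\epsilon=0$ then says that the residuals vanish and that $\Phi=\nu$. By Step 2, it has a solution with an invertible Jacobian at $\nu=\bar\nu$. The implicit function theorem gives a smooth solution for all $(\epsilon,\nu)$ near $(0,\bar\nu)$.

Take $\epsilon=1/N$ and $\nu_A=N_A/N$, where the integers $N_A$ sum to $N$ and satisfy $|N_A-N\bar\nu_A|\leq1$. Then $\mu_A=N_Ax_A$, so the solution describes an actual profile of $N$ firms. It satisfies part (a) and $\lambda=\lambda^*+O(1/N)$.

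\textit{Step 4: local optimality.} From now on, $\kappa$, $\theta$ and $\rho$ are evaluated at $(\bar m,\bar\zeta)$. With $x=0$ and $\omega$ at its base value, $g_B=(d's_B)^2/(4f_B)-f_B/4$. This has a non-degenerate maximum on the sphere at $d=s_B$. For small $x$ and nearby $\omega$, $g_B$ is therefore strictly concave in $v$ on a fixed ball, with an interior maximum. The maximal value $\bar g_B(x;\omega)$ is smooth.

By \eqref{slope} and the envelope theorem, $\partial_x\bar g_B=-\frac14\kappa_{BB}$ at the base point. So there is $\delta>0$ such that, for large $N$, the profit $x\,\bar g_B(x;\omega_{-A})$ is uniformly strictly concave on $[0,\delta]$. Shrink $\delta$ so that the ball covers all $d$ with $|d-s_B|\leq\delta$.

For $B=A$, conditions \eqref{foc} now show that the prescribed design is optimal. By \eqref{l3}, $Nx_A\to2\theta_A/\sqrt{\kappa_{AA}}$. Its profit is
\[
x_Ag_A=-x_A^2\partial_xg_A=\frac{\theta_A^2+o(1)}{N^2}>0,
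\]
which completes (b).

For $B\neq A$, removing the firm changes $\lambda$ by $\frac12x_A\cB_{\bar m}^{-1}z_A+o(1/N)$. Hence
\[
\bar g_B(0;\omega_{-A})=\frac{\sqrt{\kappa_{BB}}\,(\theta_B+\rho_{AB}\theta_A)+o(1)}{2N}.
\]
By uniform concavity, the best scale is $O(1/N)$. On that range the slope of $\bar g_B$ is $-\frac14\kappa_{BB}+o(1)$. The best profit with label $B$ is therefore
\[
\frac{(\theta_B+\rho_{AB}\theta_A)_+^2+o(1)}{4N^2}.
\]
By \eqref{slack}, this is below the prescribed profit for large $N$. There are finitely many pairs $(A,B)$, so (c) follows. \qed

\end{document}
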